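# A direct convergence proof for a hybrid projection method for monotone operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Kumam et al for their hybrid Hestenes-Stiefel (HS) and Dai-Yuan (DY) projection method. The algorithm and the assumptions are unchanged: the operator is monotone and Lipschitz continuous, and the constrained equation has a solution. We show that, after the first two iterations, every iteration lowers the squared distance to each solution by at least a fixed multiple of the squared residual. The theorem follows by summation, without boundedness lemmas, subsequences, or an argument by contradiction. Under the same assumptions, the residuals are square summable, the iterates converge to a solution, and a tolerance $tol>0$ is met in $O(tol^{-2})$ iterations.

**KEYWORDS:** conjugate gradient method, global convergence, monotone equations, projection method

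**MSC CLASSIFICATION:** 90C30; 65J15; 65K05

## 1 | INTRODUCTION

Consider a monotone mapping $G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $B\subseteq\mathbb R^n$. We study an iterative method for the constrained equation

$$G(t)=0,\qquad t\in B. \tag{1}$$

Constrained equations arise, for example, in chemical equilibrium [1] and compressive sensing [2]. When $n$ is large, the linear systems required by Newton-type methods become expensive, so methods that use only values of $G$ are attractive.

Many such methods pair a conjugate gradient direction with the hyperplane projection step of Solodov and Svaiter [3]. Cheng [4] did this for the PRP direction. Andrei [5] combined the HS and DY parameters for unconstrained minimization, and Abubakar et al [6] used a combination of this kind for (1). Kumam et al [7] chose a different weight. Their Theorem 1 states that $\liminf_{k\to\infty}\|G(t_k)\|=0$ when $G$ is also Lipschitz continuous and (1) is solvable. Its proof uses four lemmas, establishes the boundedness of four sequences, and then bounds a fifth within an argument by contradiction.

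General frameworks for these methods were developed by Gonçalves and Menezes [8] and by Ou and Li [9]. The analyses closest to ours are those of Jin et al [10] and Hamiss et al [11], which concern other algorithms of this family. Both prove that the trial steps tend to zero and then pass to a limit in the line search. The framework in [10] also assumes that the direction is bounded by a multiple of the residual, a property that is not established in [7].

Our aim is to prove the theorem of [7], under its own assumptions, from the single inequality

$$\|t_{k+1}-z\|^2\le\|t_k-z\|^2-c\,\|G(t_k)\|^2,\qquad k\ge2,$$

where $z$ is any solution and $c>0$ is explicit. The simplification comes from measuring the quantities in each iteration against the length of its search direction, instead of bounding them by constants.

The individual tools are known. The projection estimate is due to Solodov and Svaiter [3], and the backtracking estimate is standard. Controlling the change in $G$ by the previous step is a device also used in [11, Lemma 8]. A related one-step decrease, under an additional error bound, appears in the proof of [10, Theorem 4.2]. Separating a decrease estimate from an angle estimate follows Zoutendijk's approach in smooth optimization [12, Section 3.2]. Summing such a decrease is a standard way to obtain a residual rate; see [13] for a recent instance. Our contribution is to arrange these tools into a short direct proof for the method of [7]. The only external result used, apart from elementary inequalities, is the nonexpansiveness of the projection.

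Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2 | ALGORITHM

We write iteration indices as subscripts and set $G_k:=G(t_k)$ and $y_{k-1}:=G_k-G_{k-1}$. The direction of [7] is $d_0:=-G_0$ and, for $k\ge1$,

$$d_k:=-G_k+\beta_kp_k,\qquad p_k:=d_{k-1}-\frac{\langle G_k,d_{k-1}\rangle}{\|G_k\|^2}\,G_k. \tag{2}$$

This is formula (6) of [7] with its terms regrouped in the two-term form of Cheng [14]. The hybrid parameter is

$$\beta_k:=\frac{(1-\theta_k)\langle G_k,y_{k-1}\rangle+\theta_k\|G_k\|^2}{\langle d_{k-1},u_{k-1}\rangle}
=\frac{\langle G_k,\;y_{k-1}+\theta_kG_{k-1}\rangle}{\langle d_{k-1},u_{k-1}\rangle}, \tag{3}$$

where

$$\theta_k:=1-\frac{\langle G_k,d_{k-1}\rangle^2}{\|G_k\|^2\|d_{k-1}\|^2}\in[0,1],\qquad
u_{k-1}:=y_{k-1}+\left(1+\max\left\{0,-\frac{\langle d_{k-1},y_{k-1}\rangle}{\|d_{k-1}\|^2}\right\}\right)d_{k-1}.$$

The second form in (3) comes from substituting $G_k=y_{k-1}+G_{k-1}$. The denominator satisfies

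$$\langle d_{k-1},u_{k-1}\rangle=\|d_{k-1}\|^2+\max\{0,\langle d_{k-1},y_{k-1}\rangle\}\ge\|d_{k-1}\|^2. \tag{4}$$

*Remark 1.* The vector $p_k$ is the component of $d_{k-1}$ orthogonal to $G_k$. Hence $\|p_k\|\le\|d_{k-1}\|$, and for all $k\ge0$,

$$\langle G_k,d_k\rangle=-\|G_k\|^2,\qquad \|G_k\|\le\|d_k\|. \tag{5}$$

By induction, the directions are defined and nonzero as long as the residuals $G_k$ are nonzero.

**Definition 1.** For $x\in\mathbb R^n$, let $P_B(x)$ be the point of $B$ nearest to $x$.

The map $P_B$ is nonexpansive and fixes every point of $B$, so

$$\|P_B(x)-b\|\le\|x-b\|\qquad\text{for all }x\in\mathbb R^n,\ b\in B. \tag{6}$$

**Algorithm 1** (Kumam et al [7])

**Step 0.** Take any $t_0\in\mathbb R^n$, $\sigma>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, and $tol\ge0$. Put $k:=0$.

**Step 1.** Terminate if $\|G_k\|\le tol$.

**Step 2.** Form the direction $d_k$ defined above.

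**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which

$$-\langle G(t_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{7}$$

**Step 4.** Put $w_k:=t_k+\alpha_kd_k$. Terminate if $w_k\in B$ and $\|G(w_k)\|\le tol$. Otherwise put

$$v_k:=\frac{\langle G(w_k),t_k-w_k\rangle}{\|G(w_k)\|^2}\,G(w_k),\qquad t_{k+1}:=P_B(t_k-\gamma v_k). \tag{8}$$

**Step 5.** Increase $k$ by one and return to Step 1.

*Remark 2.* We allow $tol=0$ in order to cover the infinite sequences considered in [7]. Iteration $k$ is called *completed* if it produces $t_{k+1}$. The starting point need not lie in $B$, but all later iterates do.

## 3 | CONVERGENCE ANALYSIS

The assumptions are those of [7].

- **N₁** (monotonicity). $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- **N₂** (Lipschitz continuity). For some $L>0$, $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
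- **N₃** (solvability). The set $B'$ of solutions of (1) is nonempty.

The fourth assumption of [7] serves to ensure that $G_k\ne0$ while the method runs, which Step 1 already guarantees. Put

$$M:=1+L+\sigma,\qquad r_k:=\frac{\|G_k\|}{\|d_k\|}\in(0,1].$$

By (5), $r_k$ is the cosine of the angle between $d_k$ and $-G_k$. The lemma below bounds the progress of one iteration in terms of this angle.

**Lemma 1.** *Under N₁–N₃, Steps 3 and 4 are well defined. For every completed iteration $k\ge0$ and every $z\in B'$,*

$$\|t_{k+1}-z\|^2\le\|t_k-z\|^2-\gamma(2-\gamma)\left(\frac{\sigma\rho^2r_k^3}{M^3}\right)^2\|G_k\|^2. \tag{9}$$

*Proof.* By (5) and N₂, for every $\alpha>0$,

$$-\langle G(t_k+\alpha d_k),d_k\rangle\ge(r_k^2-L\alpha)\|d_k\|^2 .$$

Thus (7) holds whenever $\alpha\le r_k^2/M$. Since $r_k^2/M<1$, backtracking ends with $\alpha_k\ge\rho r_k^2/M$.

At the accepted point, (7) gives $\langle G(w_k),t_k-w_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0$. So $G(w_k)\ne0$, and $v_k$ is a positive multiple of $G(w_k)$. By N₂ and (5), $\|G(w_k)\|\le\|G_k\|+L\|d_k\|\le M\|d_k\|$. Therefore

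$$\|v_k\|=\frac{\langle G(w_k),t_k-w_k\rangle}{\|G(w_k)\|}\ge\frac{\sigma\alpha_k^2}{M}\|d_k\|\ge\frac{\sigma\rho^2r_k^3}{M^3}\|G_k\|. \tag{10}$$

Finally, $\langle v_k,t_k-w_k\rangle=\|v_k\|^2$ by (8), and $\langle v_k,w_k-z\rangle\ge0$ by N₁ and $G(z)=0$. Adding these gives $\langle v_k,t_k-z\rangle\ge\|v_k\|^2$. Hence, by (6),

$$\|t_{k+1}-z\|^2\le\|t_k-z-\gamma v_k\|^2\le\|t_k-z\|^2-\gamma(2-\gamma)\|v_k\|^2 .$$

Inserting (10) gives (9). □

It remains to keep $r_k$ away from zero. This is the only place where the choice of $\beta_k$ matters.

**Theorem 1.** *Assume N₁–N₃, and let $c:=\gamma(2-\gamma)\sigma^2\rho^4/(64M^{12})$. For every completed iteration $k\ge2$ of Algorithm 1 and every $z\in B'$,*

$$\|t_{k+1}-z\|^2\le\|t_k-z\|^2-c\,\|G_k\|^2. \tag{11}$$

*If the algorithm generates an infinite sequence, then*

$$\sum_{k=2}^{\infty}\|G_k\|^2\le\frac{\|t_0-z\|^2}{c},\qquad\text{and so}\qquad\lim_{k\to\infty}\|G_k\|=0. \tag{12}$$

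*Proof.* Since $k\ge2$, we have $t_{k-1}\in B$. By (6), (8), and the Cauchy-Schwarz inequality,

$$\|t_k-t_{k-1}\|\le\gamma\|v_{k-1}\|\le\gamma\|t_{k-1}-w_{k-1}\|\le2\|d_{k-1}\|.$$

With N₂ and (5), this gives $\|y_{k-1}+\theta_kG_{k-1}\|\le(2L+1)\|d_{k-1}\|$. Then (2)–(4) yield

$$\|d_k\|\le\|G_k\|+|\beta_k|\,\|d_{k-1}\|\le\|G_k\|+(2L+1)\|G_k\|\le2M\|G_k\|.$$

Thus $r_k\ge1/(2M)$, and (9) implies (11). Summing (11), and using $\|t_2-z\|\le\|t_0-z\|$ from (9), proves (12). □

In particular, (12) contains the conclusion $\liminf_{k\to\infty}\|G_k\|=0$ of [7, Theorem 1], so the proof of that theorem is complete. Two further consequences follow at once.

**Corollary 1.** *Assume N₁–N₃, and let $z\in B'$.*

*(i) If $tol>0$, Algorithm 1 terminates after at most $2+\|t_0-z\|^2/(c\,tol^2)$ completed iterations.*

*(ii) If Algorithm 1 generates an infinite sequence, then $\{t_k\}$ converges to a solution of (1).*

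*Proof.* (i) The distance to $z$ never increases, by (9). By (11), each completed iteration with $k\ge2$ lowers its square by more than $c\,tol^2$.

(ii) By (9), $\{t_k\}$ is bounded, so it has a cluster point $t^*$, which lies in the closed set $B$. By (12) and continuity, $G(t^*)=0$. Applying (9) with $z=t^*$ shows that $\|t_k-t^*\|$ is nonincreasing. A subsequence of it tends to zero, so the whole sequence does. □

*Remark 3.* In [7], $\|G(w_k)\|$ and $\|y_{k-1}\|$ are bounded by constants. This requires the boundedness of $\{t_k\}$, $\{G_k\}$, $\{w_k\}$, and $\{G(w_k)\}$. It also leaves a factor $1/\|d_{k-1}\|$ in the estimate for $d_k$, which is controlled only by supposing that the theorem fails. Here the two norms are bounded by multiples of $\|d_k\|$ and $\|d_{k-1}\|$, respectively, and those steps disappear.

Once $r_k\ge1/(2M)$ is known, one could instead use the framework in [10]. That route still needs our direction estimate and the projection estimate. It then adds boundedness, the limit $\alpha_k\|d_k\|\to0$, and a contradiction along subsequences. In our proof, the backtracking bound and (10) replace all three.

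*Remark 4.* The proofs of Lemma 1 and Theorem 1 use no compactness, so they hold in any real Hilbert space. They also allow any choice of $\theta_k\in[0,1]$. Lipschitz continuity is used in both proofs, as it is in [7], and the constant $c$ has not been optimized.

## 4 | CONCLUSIONS

We have reproved the convergence theorem for the hybrid HS-DY projection method of Kumam et al, for solvable equations with a monotone Lipschitz continuous operator. The proof consists of a one-step decrease estimate, a lower bound on the cosine of the search angle, and a telescoping sum. It also shows that the residuals are square summable, which leads to convergence of the iterates and an explicit iteration bound. Since the algorithm is unchanged, we refer to [7] for numerical experiments and the application to signal recovery.
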